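\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dotp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Plan}{\operatorname{Plan}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ox}{\overline{x}}

\title{Optimal Convergence Time of Time Averages in Constrained Stochastic Programs with Non-convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

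\begin{document}
\maketitle

\begin{abstract}
A controller makes one decision per slot from a random set of unknown distribution, in order to minimize a smooth non-convex function of the average decision under linear constraints. Wei and Neely showed how to compute a nearly stationary vector, and how to realize it in a second run whose time average ignores the first run. We ask how long it takes to reach stationarity when every decision counts. In each fixed dimension $d\geq3$, the optimal convergence time for accuracy $\varepsilon$ is $\Theta(\varepsilon^{-3}/\ln^2(1/\varepsilon))$ under Slater's condition and $\Theta(\varepsilon^{-3})$ without it. The two logarithms are saved by a warm-started primal-dual Frank-Wolfe algorithm with a random stopping time. These times require tuning to $\varepsilon$. Without tuning, the convergence time becomes exponential: an error of $\mathcal{O}(1/\ln T)$ after $T$ slots is always achievable, and the exponent of $\ln T$ cannot be raised in general, even for quadratic objectives with no linear constraints and a single ON/OFF channel.
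\end{abstract}

\section{Introduction}

Let time be divided into slots $t\in\{0,1,2,\ldots\}$, and let $S[0],S[1],\ldots$ be i.i.d. random states. In slot $t$ a controller sees $S[t]$ and picks a vector $x_t$ from a nonempty compact set $\mathcal{X}_{S[t]}$. All of these sets lie in a compact convex set $\mathcal{B}\subseteq\R^d$. Write $\Gamma$ for the closure of the set of values of $\E[x_0]$ that some decision rule can produce. This set is convex. Following Wei and Neely \cite{WN}, we study the program
\begin{equation}\label{eq:prob}
\min~f(\gamma)\quad\text{s.t.}\quad\gamma\in\mathcal{F}:=\{v\in\Gamma:~\bA v\leq\bb\},
\end{equation}
where $f:\mathcal{B}\to\R$ is smooth and possibly non-convex. An algorithm is \emph{statistics-unaware} if it may use $f$, $\bA$, $\bb$, the decision sets and private randomness, but not the distribution of $S[t]$. All algorithms in this paper are of this kind.

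The main example is opportunistic scheduling, where $x_t$ is a vector of transmission rates, $\Gamma$ is the capacity region, and $-f$ is a utility. What the users receive in $T$ slots is the time average
\[
\ox_T:=\frac1T\sum_{t=0}^{T-1}x_t .
\]
We measure how far it is from stationarity as follows.

\begin{definition}
The Frank-Wolfe gap, the constraint violation and the error of $\gamma\in\mathcal{B}$ are
\[
\Gap(\gamma):=\max_{v\in\mathcal{F}}\dotp{\nabla f(\gamma)}{\gamma-v},\quad
\nu(\gamma):=\|(\bA\gamma-\bb)_+\|,\quad
\Err(\gamma):=\Gap(\gamma)_++\nu(\gamma)+\dist(\gamma,\Gamma).
\]
The convergence time of an algorithm on a class of problems, for accuracy $\varepsilon$, is the least $T_0$ such that $\E[\Err(\ox_T)]\leq\varepsilon$ for all $T\geq T_0$ and all problems in the class. An algorithm is \emph{tuned} if it may depend on $\varepsilon$, and \emph{untuned} otherwise.
\end{definition}

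Here $(\cdot)_+$ is the entrywise positive part and $\|\cdot\|$ is the Euclidean norm. The error vanishes exactly at the stationary points of \eqref{eq:prob}.

For non-convex $f$, the scheduling method of \cite[Section 4.4]{WN} runs the system once to find a good vector and a second time to realize it. Its guarantee concerns the average over the second run only. However, the transmissions of the first run cannot be taken back, and they may be useless for the stationary point that is eventually chosen. This paper determines the price of keeping them in the average.

\subsection{Time averages with convex objectives}

When $f$ is convex, a mixture of good operating points is good, so early decisions do little harm. The drift-plus-penalty algorithm \cite{Nbook} and the primal-dual Frank-Wolfe algorithm \cite{WN} bring the time average within $\varepsilon$ of optimality in $\mathcal{O}(\varepsilon^{-2})$ slots when a Lagrange multiplier exists. The latter extends the greedy primal-dual method of \cite{Stolyar}. Related bounds for online convex programs are given in \cite{AD}. Without linear constraints, the work \cite{Nrun} shows that an untuned Frank-Wolfe algorithm with step size $1/(t+1)$ makes $f(\E[\ox_T])$ optimal to within $\mathcal{O}(\ln T/T)$. The work \cite{Nconverse} proves a matching converse by a reduction to Bernoulli estimation. Our converses also use Bernoulli states.

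\subsection{Time averages with non-convex objectives}

The work \cite{Nnonconvex} obtains local optimality of time averages under the hypothesis that certain sequences produced by the algorithm converge. The Frank-Wolfe gap is analyzed for non-convex problems over a known set in \cite{LJ,Reddi}.

The closest work is \cite{WN}. It reports a random vector $\gamma$ for which $\E[\Gap(\gamma)]$, $\E[\dist(\gamma,\Gamma)^2]$ and the entries of $\bA\E[\gamma]-\bb$ are at most $\varepsilon$. This takes $\mathcal{O}(\varepsilon^{-3})$ slots in general and $\mathcal{O}(\varepsilon^{-2})$ slots under Slater's condition. If a first run of $n$ slots is included in the time average, the bounds of \cite{WN} give accuracy $\mathcal{O}(n^{-1/3}+n/T)$, and hence convergence time $\mathcal{O}(\varepsilon^{-4})$. The Slater tuning does not help here, because its distance bound is of order $n^{-1/4}$. The criterion of \cite{WN} is also weaker than ours, as it lets violations cancel in expectation.\footnote{For example, take $\Gamma=[-1,1]$, $f(\gamma)=-\gamma^2$ and the constraints $|\gamma|\leq1/2$. A uniformly random sign meets that criterion with $\varepsilon=0$.} We know of no earlier converse for time averages that exploits non-convexity.

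Lower bounds for stochastic non-convex optimization, such as \cite{Arjevani,BK}, restrict access to the objective through an oracle. Here the objective is known and computation is unlimited. The rate $T^{-1/3}$ is familiar from partial monitoring \cite{CLS}, where information has to be paid for. Here every state is observed whatever the controller does. An unknown horizon is known to matter in gradient-norm minimization \cite{VG} and in allocation with increasing returns \cite{SL}. The latter work studies competitive ratios when the rewards are known and the number of arrivals is uncertain.

\subsection{Contributions}

The dimension is fixed throughout, and constants may depend on it.
\begin{itemize}
\item Under Slater's condition, and also without linear constraints, the optimal convergence time for $d\geq3$ is $\Theta(\varepsilon^{-3}/\ln^2(1/\varepsilon))$ (Theorems \ref{thm:B} and \ref{thm:lowB}). A vector of error $\varepsilon$ can be \emph{reported} after $\mathcal{O}(\varepsilon^{-2})$ slots, so the extra time is the price of irrevocable decisions.
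\item Without Slater's condition, the optimal convergence time for $d\geq3$ is $\Theta(\varepsilon^{-3})$ (Theorems \ref{thm:A} and \ref{thm:lowA}). This is also the time needed to reach a global optimum. Thus, under Slater's condition, stationarity is easier than global optimality by a factor of order exactly $\ln^2(1/\varepsilon)$.
\item One untuned algorithm has error $\mathcal{O}(1/\ln T)$ on every problem (Theorem \ref{thm:C}). For each $b>1$ there is a quadratic problem without linear constraints on which no untuned algorithm has error $\mathcal{O}(1/\ln^bT)$ uniformly over the state distribution (Theorem \ref{thm:lowC}). In particular, no doubling trick recovers a polynomial convergence time.
\end{itemize}

These results count slots. Our algorithms solve $d$-dimensional non-convex subproblems, and we make no claim of computational efficiency for large $d$. We do not determine the optimal times for $d\leq2$. In the last converse, $d=3$ suffices for $b>2$, while the dimension of our example grows as $b\downarrow1$.

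\section{Algorithms}\label{sec:alg}

We assume that $0\in\Gamma$, that $\mathcal{F}\neq\emptyset$, and that for all $x,y\in\mathcal{B}$,
\begin{equation}\label{eq:ass}
\|x-y\|\leq D,\qquad\|\nabla f(x)\|\leq M,\qquad\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|.
\end{equation}
The constraints are scaled so that $\bA$ has operator norm at most $1$. Let $\gamma^*$ solve \eqref{eq:prob}, and put $f^*=f(\gamma^*)$. The map $s\mapsto\mathcal{X}_s$ and all selections of minimizers are taken to be measurable. The history $\Hist_t$ consists of $S[0],\ldots,S[t-1]$ and all private randomness. The letter $C$ denotes a constant that depends only on $d,D,L,M$ and may change from line to line.

The \emph{empirical region} after $n$ slots is the Minkowski average
\[
\widehat\Gamma_n:=\frac1n\sum_{t=0}^{n-1}\operatorname{conv}\mathcal{X}_{S[t]}\subseteq\mathcal{B}.
\]
We write $d_H$ for the Hausdorff distance and put $h_n:=d_H(\widehat\Gamma_n,\Gamma)$. The algorithms use two subroutines.

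\emph{Planning.} $\Plan(n,\rho)$ is a minimizer of $f$ over $\{z\in\mathcal{B}:\bA z\leq\bb,~\dist(z,\widehat\Gamma_n)\leq\rho\}$. If this set is empty, it is any point of $\widehat\Gamma_n$.

\emph{Tracking.} To track $\Hist_t$-measurable targets $z_t\in\mathcal{B}$ from slot $m$, set $\bZ(m)=0$ and, for $t\geq m$,
\begin{equation}\label{eq:track}
x_t\in\operatorname*{argmin}_{x\in\mathcal{X}_{S[t]}}\dotp{\bZ(t)}{x},\qquad\bZ(t+1)=\bZ(t)+x_t-z_t.
\end{equation}
This is Blackwell's approachability rule \cite{Blackwell}. For a constant target it is the second run of \cite{WN}.

Algorithms A and B below are tuned through an integer $T_0\geq3$, and Algorithm C is untuned. Decisions that are not specified are arbitrary.

\paragraph{Algorithm A.} Let $\delta=T_0^{-1/3}$ and $n_k=2^k\lceil\delta^{-2}\rceil$.
\begin{enumerate}
\item At slot $n_0$, start tracking the target $\Plan(n_0,2\delta)$.
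\item At slot $n_k$, $k\geq1$, replace the target by $\Plan(n_k,2\delta)$ if $d_H(\widehat\Gamma_{n_k},\widehat\Gamma_{n_{k-1}})>\delta/k^2$. Otherwise keep it. The vector $\bZ(t)$ is never reset.
\end{enumerate}

\paragraph{Algorithm B.} Let $n=\lceil(T_0/\ln T_0)^{2/3}\rceil$ and $\Phi_t(\gamma):=f(\gamma)+\frac{\sqrt t}{2}\nu(\gamma)^2$. Independently of the states, draw $\alpha\in\{n,\ldots,T_0\}$ with $\Pr(\alpha=t)$ proportional to $1/(t+1)$.
\begin{enumerate}
\item At slot $n$, let $\gamma_n$ minimize $\Phi_n$ over $\widehat\Gamma_n$.
\item For $n\leq t<\alpha$, choose
\begin{equation}\label{eq:FW}
x_t\in\operatorname*{argmin}_{x\in\mathcal{X}_{S[t]}}\dotp{\nabla\Phi_{t+1}(\gamma_t)}{x},\qquad\gamma_{t+1}=\gamma_t+\frac{x_t-\gamma_t}{t+1}.
\end{equation}
\item From slot $\alpha$ on, track the constant target $\gamma_\alpha$.
\end{enumerate}
Step 2 is a primal-dual Frank-Wolfe rule of the type in \cite{WN}. The virtual queue $\mathbf{Q}(t)=t(\bA\gamma_t-\bb)$ has increments $\bA x_t-\bb$, and $x_t$ minimizes $V_t\dotp{\nabla f(\gamma_t)}{x}+\dotp{\mathbf{Q}(t)_+}{\bA x}$ with $V_t=t/\sqrt{t+1}$. The step size is that of \cite{Nrun}, and the growing quadratic penalty is that of \cite{Yurtsever}.

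\paragraph{Algorithm C.} Draw $U$ uniformly from $[0,1]$, and let $m_k=\lceil\exp(2^{k+U})\rceil$ for $k\geq0$. At each slot $m_k$, restart the tracking rule with the constant target $\Plan(m_k,m_k^{-1/4})$. Randomly shifted grids are a standard device in online algorithms; see, for example, \cite{SL}.

\section{Performance bounds for tuned algorithms}

\subsection{Preliminaries}

Two facts follow from the definition of $\Gamma$ and the independence of $S[t]$ from $\Hist_t$. Every algorithm satisfies $\E[x_t|\Hist_t]\in\Gamma$. Also, for every bounded $\Hist_t$-measurable vector $\omega$,
\begin{equation}\label{eq:support}
\E\Big[\min_{x\in\mathcal{X}_{S[t]}}\dotp{\omega}{x}\,\Big|\,\Hist_t\Big]=\min_{v\in\Gamma}\dotp{\omega}{v}.
\end{equation}

For $v\in\mathcal{B}$, the function $\gamma\mapsto\dotp{\nabla f(\gamma)}{\gamma-v}$ is $(LD+M)$-Lipschitz on $\mathcal{B}$. The functions $\nu$ and $\dist(\cdot,\Gamma)$ are $1$-Lipschitz. Hence
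\begin{equation}\label{eq:lip}
|\Err(\gamma)-\Err(\gamma')|\leq H\|\gamma-\gamma'\|,\qquad H:=LD+M+2.
\end{equation}
Since $\Err(\gamma^*)=0$, we also have $\Err\leq HD$ on $\mathcal{B}$.

The next lemma is a standard quantitative law of large numbers for random sets. Its proof is in the appendix.

\begin{lemma}\label{lem:emp}
We have $\E[h_n^4]\leq C/n^2$ for all $n\geq1$. In particular, $h_n\to0$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:plan}
Let $z=\Plan(n,\rho)$. Then $\dist(z,\Gamma)\leq\rho+h_n$. If $h_n\leq\rho$, then $\Err(z)\leq2\rho$ and $f(z)\leq f^*$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:plan}]
The first claim follows from $\dist(z,\widehat\Gamma_n)\leq\rho$. If $h_n\leq\rho$, then $z$ minimizes $f$ over a convex set that contains $\mathcal{F}$. Thus $f(z)\leq f^*$, and first-order optimality gives $\Gap(z)\leq0$. Moreover, $\nu(z)=0$.
\end{proof}

\begin{lemma}\label{lem:track}
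Under \eqref{eq:track}, let $\delta_t:=\E[\dist(z_t,\Gamma)^2|\Hist_m]^{1/2}$. For all $T\geq m$,
\[
\E\big[\|\bZ(T)\|\,\big|\,\Hist_m\big]\leq\sum_{t=m}^{T-1}\delta_t+D\sqrt{T-m}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:track}]
By \eqref{eq:support}, $\E[\dotp{\bZ(t)}{x_t-z_t}|\Hist_t]\leq\|\bZ(t)\|\dist(z_t,\Gamma)$. Put $a_t=\E[\|\bZ(t)\|^2|\Hist_m]^{1/2}$. Expanding the square and applying the Cauchy-Schwarz inequality gives
\[
a_{t+1}^2\leq a_t^2+2a_t\delta_t+D^2\leq(a_t+\delta_t)^2+D^2.
\]
We have $(s+D\sqrt j)^2+D^2\leq(s+D\sqrt{j+1})^2$ for $s,j\geq0$. Induction therefore gives the stated bound for $a_T$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Convergence time bound}

A late change of target is expensive, because it wastes all earlier decisions. The thresholds in Algorithm A make late changes rare, while still ensuring that an inaccurate plan is eventually replaced.

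\begin{theorem}\label{thm:A}
For all $T\geq T_0$, Algorithm A satisfies
\[
\E[\Err(\ox_T)]+\E[(f(\ox_T)-f^*)_+]\leq C\,T_0^{-1/3}.
\]
Its convergence time is therefore $\mathcal{O}(\varepsilon^{-3})$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:A}]
Let the algorithm run forever. By Markov's inequality and Lemma \ref{lem:emp}, the target is replaced at slot $n_k$ with probability at most
\[
(k^2/\delta)^4\,\E[(h_{n_k}+h_{n_{k-1}})^4]\leq Ck^84^{-k}.
\]
Hence there is almost surely a last slot $\tau$ at which a plan is computed, and
\[
\E[\tau]\leq n_0+C\sum_{k\geq1}n_kk^84^{-k}\leq C\delta^{-2}.
\]
Suppose a plan is computed at $n_j$ and kept at $n_{j+1},\ldots,n_k$. Since $\sum_ii^{-2}<2$, the triangle inequality gives
\begin{equation}\label{eq:keep}
h_{n_j}\leq2\delta+h_{n_k}.
\end{equation}
Taking $n_j=\tau$ and $k\to\infty$ shows that $h_\tau\leq2\delta$ almost surely. By Lemma \ref{lem:plan}, the final target $z_\infty$ satisfies $\Err(z_\infty)\leq4\delta$ and $f(z_\infty)\leq f^*$.

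For $n_k\leq t<n_{k+1}$, Lemma \ref{lem:plan} and \eqref{eq:keep} give $\dist(z_t,\Gamma)\leq4\delta+h_{n_k}$. Thus $\E[\delta_t]\leq C\delta$ in Lemma \ref{lem:track}, and $\E\|\bZ(T)\|\leq C\delta T+D\sqrt T$. Now write
\[
T(\ox_T-z_\infty)=\bZ(T)+\sum_{t<n_0}(x_t-z_\infty)+\sum_{t=n_0}^{T-1}(z_t-z_\infty).
\]
The two sums together have at most $\tau$ nonzero terms. For $T\geq\delta^{-3}$ it follows that
\[
\E\|\ox_T-z_\infty\|\leq C\delta+\frac D{\sqrt T}+\frac{D\,\E[\tau]}T\leq C\delta.
\]
The claim follows because $\Err$ and $f$ are Lipschitz.
\end{proof}

\subsection{Saving two logarithms via Slater's condition}

In this subsection, $C$ may also depend on the margin $\xi$ in the following assumption. The algorithm does not use $\xi$.

\begin{assumption}[Slater's condition]\label{ass:slater}
There are $\xi>0$ and $\widetilde\gamma\in\Gamma$ with $\bA\widetilde\gamma-\bb\leq-\xi\mathbf{1}$. A problem without linear constraints satisfies this for every $\xi$.
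\end{assumption}

\begin{lemma}\label{lem:eb}
Under Assumption \ref{ass:slater}, $\dist(\gamma,\mathcal{F})\leq\kappa\,(\dist(\gamma,\Gamma)+\nu(\gamma))$ for all $\gamma\in\mathcal{B}$, where $\kappa=1+D/\xi$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:eb}]
Let $v$ be the projection of $\gamma$ onto $\Gamma$, and let $e=\nu(v)\leq\nu(\gamma)+\dist(\gamma,\Gamma)$. The point $(\xi v+e\widetilde\gamma)/(\xi+e)$ lies in $\mathcal{F}$ and is within $De/\xi$ of $v$.
\end{proof}

Observing $n$ slots and then committing to a point gives an error bound of order $n^{-1/2}+n/T$, which is $T^{-1/3}$ at best. Algorithm B postpones the commitment. It starts within about $n^{-1/2}$ of the optimal value, so this amount bounds all the descent that can ever follow. The next lemma turns that observation into a bound on a weighted sum of errors whose weights have infinite total mass.

\begin{lemma}\label{lem:budget}
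Suppose Assumption \ref{ass:slater} holds. Fix any $n\geq1$, let $\gamma_n$ minimize $\Phi_n$ over $\widehat\Gamma_n$, and run \eqref{eq:FW} for all $t\geq n$. Then
\[
\sum_{t=n}^\infty\frac{\E[\Err(\gamma_t)]}{t+1}\leq\frac C{\sqrt n}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:budget}]
Write $d_t=\dist(\gamma_t,\Gamma)$ and $\nu_t=\nu(\gamma_t)$. The update gives
\begin{equation}\label{eq:avg}
t\gamma_t=n\gamma_n+\sum_{s=n}^{t-1}x_s.
\end{equation}
On the right side, replace $\gamma_n$ by its projection onto $\Gamma$ and each $x_s$ by $\E[x_s|\Hist_s]$. The result lies in $t\Gamma$. Since martingale differences are orthogonal,
\begin{equation}\label{eq:dt}
\E[d_t]\leq\frac{n\E[h_n]+D\sqrt{t-n}}t\leq\frac C{\sqrt t}.
\end{equation}

Next we bound the drift. The gradient $\nabla\Phi_{t+1}(\gamma)=\nabla f(\gamma)+\sqrt{t+1}\,\bA^T(\bA\gamma-\bb)_+$ is $(L+\sqrt{t+1})$-Lipschitz. For $v\in\mathcal{F}$ we have $\dotp{(\bA\gamma-\bb)_+}{\bA(\gamma-v)}\geq\nu(\gamma)^2$. By \eqref{eq:support} and $\mathcal{F}\subseteq\Gamma$,
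\[
\E\big[\dotp{\nabla\Phi_{t+1}(\gamma_t)}{\gamma_t-x_t}\big|\Hist_t\big]\geq\Gap(\gamma_t)+\sqrt{t+1}\,\nu_t^2.
\]
Also, $\Phi_{t+1}(\gamma_t)-\Phi_t(\gamma_t)\leq\nu_t^2/(2\sqrt{t+1})$. The descent lemma for $\Phi_{t+1}$ therefore yields
\begin{equation}\label{eq:drift}
\E[\Phi_{t+1}(\gamma_{t+1})|\Hist_t]\leq\Phi_t(\gamma_t)-\frac1{t+1}\Big(\Gap(\gamma_t)+\frac{\sqrt{t+1}}2\nu_t^2\Big)+Ct^{-3/2}.
\end{equation}
Lemma \ref{lem:eb} gives $\Gap(\gamma_t)\geq-M\dist(\gamma_t,\mathcal{F})\geq-M\kappa(d_t+\nu_t)$. Consequently,
\[
\Err(\gamma_t)\leq\Gap(\gamma_t)+(1+M\kappa)(d_t+\nu_t)
\leq\Gap(\gamma_t)+\frac{\sqrt{t+1}}2\nu_t^2+\frac{(1+M\kappa)^2}{2\sqrt{t+1}}+(1+M\kappa)d_t.
\]
Combining this with \eqref{eq:dt} and \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:tele}
\frac{\E[\Err(\gamma_t)]}{t+1}\leq\E[\Phi_t(\gamma_t)]-\E[\Phi_{t+1}(\gamma_{t+1})]+Ct^{-3/2}.
\end{equation}

It remains to bound the two ends of the telescoping sum. Some point of $\widehat\Gamma_n$ is within $h_n$ of $\gamma^*$, so
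\[
\E[\Phi_n(\gamma_n)]\leq f^*+M\E[h_n]+\frac{\sqrt n}2\E[h_n^2]\leq f^*+\frac C{\sqrt n}.
\]
By Lemma \ref{lem:eb},
\[
\Phi_t(\gamma_t)\geq f^*-M\kappa(d_t+\nu_t)+\frac{\sqrt t}2\nu_t^2\geq f^*-M\kappa d_t-\frac{M^2\kappa^2}{2\sqrt t},
\]
and so $\E[\Phi_t(\gamma_t)]\geq f^*-C/\sqrt t$. Summing \eqref{eq:tele} over $t\geq n$ proves the lemma.
\end{proof}

In particular, a uniformly chosen vector among $\gamma_n,\ldots,\gamma_{2n-1}$ has expected error at most $C/\sqrt n$. So under Slater's condition, $\mathcal{O}(\varepsilon^{-2})$ slots suffice to report a vector that meets our criterion.

\begin{theorem}\label{thm:B}
Suppose Assumption \ref{ass:slater} holds. For all $T\geq T_0$, Algorithm B satisfies
\[
\E[\Err(\ox_T)]\leq\frac C{(T_0\ln^2T_0)^{1/3}}.
\]
Its convergence time is therefore $\mathcal{O}(\varepsilon^{-3}/\ln^2(1/\varepsilon))$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:B}]
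Up to slot $\alpha$, the iterates agree with the sequence in Lemma \ref{lem:budget}, which is independent of $\alpha$. Since $n\leq T_0^{2/3}+1$, we have $\sum_{t=n}^{T_0}\frac1{t+1}\geq\ln\frac{T_0+2}{n+1}\geq\frac1C\ln T_0$. Hence
\[
\E[\Err(\gamma_\alpha)]\leq\frac C{\sqrt n\,\ln T_0}.
\]
By \eqref{eq:avg}, the decisions made in step 2 cancel in the following difference:
\[
T(\ox_T-\gamma_\alpha)=n(\ox_n-\gamma_n)+\sum_{t=\alpha}^{T-1}(x_t-\gamma_\alpha).
\]
Condition on $\alpha$ and apply Lemma \ref{lem:track} with $\delta_t=\dist(\gamma_\alpha,\Gamma)\leq\Err(\gamma_\alpha)$. Together with \eqref{eq:lip}, this gives
\[
\E[\Err(\ox_T)]\leq(1+H)\E[\Err(\gamma_\alpha)]+HD\Big(\frac nT+\frac1{\sqrt T}\Big).
\]
Substituting $n=\lceil(T_0/\ln T_0)^{2/3}\rceil$ and using $T\geq T_0$ gives the result.
\end{proof}

\section{Converse bounds for tuned algorithms}

\subsection{Preliminaries}

In all of our converses, $S[t]\in\{0,1\}$ and $p:=\Pr(S[t]=1)$ is the only unknown. The first lemma is Le Cam's two-point method \cite{Tsybakov}, applied to the early decisions. It uses the fact that a shortfall from the extreme value of a coordinate cannot be made up later.

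\begin{lemma}\label{lem:two}
Let $0<\theta\leq1/8$ and $T\geq\theta^{-2}$. Consider two problems that differ only in $p=\frac12\pm\theta$, with error functions $\Err_\pm$. Suppose there are a linear function $\ell:\mathcal{B}\to[-1,1]$ and numbers $c_0,\beta>0$ such that
\[
\Err_\pm(\gamma)\geq c_0\min\{1\mp\ell(\gamma),\,\beta\}\quad\text{for all }\gamma\in\mathcal{B}.
\]
Then every algorithm satisfies
\[
\max_\pm\E_\pm[\Err_\pm(\ox_T)]\geq\frac{c_0}4\min\Big\{\frac1{32\theta^2T},\,\beta\Big\}.
\]
The same holds if $\ox_T$ is replaced by its expectation, or by any conditional expectation.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $n=\lfloor1/(32\theta^2)\rfloor$, so that $1/(64\theta^2)\leq n\leq T$. The relative entropy between the two laws of one state is $2\theta\ln\frac{1+2\theta}{1-2\theta}\leq16\theta^2$. By Pinsker's inequality, the two laws of $\Hist_n$ are within $1/2$ in total variation. The variable $Y=(1-\ell(\ox_n))/2\in[0,1]$ is determined by $\Hist_n$, so
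\[
\E_+[Y]+\E_-[1-Y]\geq\tfrac12.
\]
Since $|\ell(x_t)|\leq1$ in every slot,
\begin{equation}\label{eq:shortfall}
1-\ell(\ox_T)\geq\frac{2n}TY,\qquad1+\ell(\ox_T)\geq\frac{2n}T(1-Y).
\end{equation}
With $\beta'=\min\{2n/T,\beta\}$, this gives $\Err_+(\ox_T)\geq c_0\beta'Y$ and $\Err_-(\ox_T)\geq c_0\beta'(1-Y)$. Take expectations and add. The last claim follows in the same way, because \eqref{eq:shortfall} is preserved by conditional expectation.
\end{proof}

Several examples share the following form. Let $\mathcal{D}\subseteq\R^{d-1}$ be a compact convex set containing $0$. Denote the last coordinate of $\zeta\in\mathcal{D}$ by $y$, and suppose $|y|\leq1$ on $\mathcal{D}$. Given a smooth function $g$ on $\mathcal{D}$, take no linear constraints and set
\begin{equation}\label{eq:family}
\mathcal{X}_s=\mathcal{D}\times[0,s],\qquad\mathcal{B}=\mathcal{D}\times[0,1],\qquad f(\zeta,w)=g(\zeta)-y\big(w-\tfrac12\big)-2w.
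\end{equation}
Thus $w$ is the rate on an ON/OFF channel, and $\Gamma=\mathcal{D}\times[0,p]$. The unknown $p$ acts as a small tilt in the direction $y$.

\begin{lemma}\label{lem:tilt}
In \eqref{eq:family} with $p=\frac12+\theta$ and $|\theta|\leq\frac12$, every $(\zeta,w)\in\mathcal{B}$ satisfies
\[
(1+H)\,\Err(\zeta,w)\geq G_\theta(\zeta):=\max_{\zeta'\in\mathcal{D}}\big\{\dotp{\nabla g(\zeta)}{\zeta-\zeta'}+\theta(y'-y)\big\}\geq0.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:tilt}]
We have $\partial f/\partial w=-2-y\leq-1$. It follows that $\Err(\zeta,p)=G_\theta(\zeta)$, and that $\Gap(\zeta,w)\geq p-w$ when $w\leq p$. When $w>p$, the distance to $\Gamma$ is $w-p$. In both cases $|w-p|\leq\Err(\zeta,w)$, and the claim follows from \eqref{eq:lip}.
\end{proof}

\subsection{A converse bound without linear constraints}

Placing two wells at opposite ends of a coordinate would not suffice, because the controller could settle on the ridge between them. We need an objective with a steep slope next to each candidate solution, but with no other nearly stationary point after a tilt of size $\theta$. We obtain it by letting the slope in one coordinate grow exponentially along another. The growth rate is of order $\ln(1/\theta)$, which produces the same logarithm as in Theorem \ref{thm:B}.

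\begin{theorem}\label{thm:lowB}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $T$, there is a problem \eqref{eq:family} with $d=3$ and $D,L,M\leq4$, and there are two values of $p$, such that every algorithm satisfies
\[
\E[\Err(\ox_T)]\geq\frac c{(T\ln^2T)^{1/3}}
\]
for at least one of the two values. The same statement holds for $\Gap(\E[\ox_T])$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:lowB}]
Fix $0<\theta\leq1/8$, and put $\Lambda=4\ln(8/\theta)$. Define a continuously differentiable function $q$ on $[-1,1]$ by
\[
q(y)=0\quad(y\leq0),\qquad q''(y)=\min\Big\{1,\frac\theta8e^{\Lambda y}\Big\}\quad(y>0).
\]
On $(0,1]$, the function $q''$ is Lipschitz and satisfies $q'''\leq\Lambda q''$ almost everywhere. Integrating once gives $q''\leq\theta/8+\Lambda q'$. Also, $q''=1$ on $[1/4,1]$. Integrating again, we find
\begin{equation}\label{eq:q}
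0\leq q'(y)\leq\frac\theta8+\Lambda q(y)\quad(|y|\leq1),\qquad q(1/2)\geq\frac1{32}.
\end{equation}
In \eqref{eq:family}, take $\mathcal{D}=[-1,1]^2$, $\zeta=(u,y)$, and
\[
g(u,y)=(1-u)\,q(y)+(1+u)\,q(-y).
\]
Then $D=3$. The partial derivatives of $f$ in $u,y,w$ are bounded in absolute value by $1/2$, $5/2$ and $3$, so $M\leq4$. Away from $y=0$, the nonzero second derivatives satisfy $|f_{uy}|\leq1$, $|f_{yy}|\leq2$ and $|f_{yw}|=1$, so $L\leq4$.

We claim that
\begin{align}
G_\theta(u,y)&\geq(1-u)\,q(y),\label{eq:g1}\\
G_\theta(u,y)&\geq(1-y)\big(\theta-(1-u)\,q'(y)\big).\label{eq:g2}
\end{align}
Inequality \eqref{eq:g1} is trivial for $y\leq0$, and for $y>0$ it follows by taking $\zeta'=(1,y)$. Inequality \eqref{eq:g2} follows by taking $\zeta'=(u,1)$ and dropping the nonnegative term $(1-y)(1+u)q'(-y)$. Now consider three cases.
\begin{enumerate}
\item If $y\geq1/2$, then \eqref{eq:q} and \eqref{eq:g1} give $G_\theta\geq(1-u)/32$.
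\item If $(1-u)q(y)\geq\theta/(4\Lambda)$, then \eqref{eq:g1} gives $G_\theta\geq\theta/(4\Lambda)$.
\item Otherwise, \eqref{eq:q} gives $(1-u)q'(y)\leq\theta/4+\theta/4$. As $y<1/2$, \eqref{eq:g2} gives $G_\theta\geq\theta/4$.
\end{enumerate}
Since $g$ is even, $G_{-\theta}(\zeta)=G_\theta(-\zeta)$. Therefore,
\[
G_{\pm\theta}(u,y)\geq\frac1{32}\min\Big\{1\mp u,\,\frac\theta\Lambda\Big\}\quad\text{on }\mathcal{D}.
\]
By Lemma \ref{lem:tilt}, we may apply Lemma \ref{lem:two} with $\ell=u$, $\beta=\theta/\Lambda$ and $c_0=1/(32(1+H))$. For $\theta=(\ln T/T)^{1/3}$, both $1/(\theta^2T)$ and $\theta/\Lambda$ are of order $(T\ln^2T)^{-1/3}$. This proves the first claim. The second follows because $\E[\ox_T]\in\Gamma$, where $\Err=\Gap$.
\end{proof}

The objective in this proof depends on $T$, but a single $C^\infty$ objective is nearly as hard. Take $q(y)=e^{-1/y}$ for $y>0$, so that $q'=q/y^2$. Splitting at $y=1/(2\ln(1/\theta))$ shows that \eqref{eq:q} holds for all small $\theta$ with $\Lambda=4\ln^2(1/\theta)$. The choice $\theta=(\ln^2T/T)^{1/3}$ then gives a lower bound of order $(T\ln^4T)^{-1/3}$ for every large $T$.

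\subsection{A stronger converse bound when Slater's condition fails}

\begin{theorem}\label{thm:lowA}
For every $T\geq512$, there is a problem with $d=3$, $D,L,M\leq4$ and two linear constraints, which is feasible for two values of $p$, such that every algorithm satisfies $\E[\Err(\ox_T)]\geq T^{-1/3}/512$ for at least one of the two values.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:lowA}]
Let $\theta=T^{-1/3}$, $\gamma=(y,w_1,w_2)$, $\mathcal{B}=[-1,1]\times[0,1]^2$ and $f(\gamma)=-y^2/2$. Take
\[
\mathcal{X}_s=[-1,1]\times[0,s]\times[0,1-s],\qquad\text{so that}\qquad\Gamma=[-1,1]\times[0,p]\times[0,1-p].
\]
The constraints are $\frac12(\frac12+\theta y-w_1)\leq0$ and $\frac12(\frac12-\theta y-w_2)\leq0$. Their matrix has norm less than $1$.

For $p=\frac12+\theta$, the only feasible point is $(1,p,1-p)$. Hence $\Gap(\gamma)=y(1-y)$. Furthermore,
\[
\theta(1-y)=\big(\tfrac12-\theta y-w_2\big)+\big(w_2-(1-p)\big)\leq2\nu(\gamma)+\dist(\gamma,\Gamma).
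\]
Using the gap when $y\geq1/2$, and the last inequality when $y<1/2$, we get $\Err_+(\gamma)\geq\frac14\min\{1-y,\theta\}$. By symmetry, $\Err_-(\gamma)\geq\frac14\min\{1+y,\theta\}$ for $p=\frac12-\theta$. Lemma \ref{lem:two} gives the result.
\end{proof}

Appending zero coordinates extends both converses to $d>3$. Combining them with Theorems \ref{thm:A} and \ref{thm:B} gives our main conclusion.

\begin{corollary}
Fix $d\geq3$, $D,L,M\geq4$ and $\xi>0$. As $\varepsilon\to0$, the optimal convergence time of tuned algorithms is $\Theta(\varepsilon^{-3})$ on the class of problems that satisfy the assumptions of Section \ref{sec:alg}. It is
\[
\Theta\Big(\frac1{\varepsilon^3\ln^2(1/\varepsilon)}\Big)
\]
on the subclass with Slater margin $\xi$, and on the subclass without linear constraints.
\end{corollary}

No logarithm can be saved for global optimality, even without linear constraints. To see this, take $\mathcal{D}=[-1,1]$ and $g(y)=-y^2$ in \eqref{eq:family}. Since $-3\leq\partial f/\partial w\leq-1$, for $p=\frac12\pm\theta$ we have
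\[
(f(y,w)-f^*)_++3\dist((y,w),\Gamma)\geq f(y,p)-f^*=1-y^2+\theta(1\mp y)\geq\min\{1\mp y,\theta\}.
\]
The proof of Lemma \ref{lem:two} applies to the left side, and $\theta=T^{-1/3}$ gives a lower bound of order $T^{-1/3}$. This matches Theorem \ref{thm:A}.

\section{Performance bounds for untuned algorithms}

\subsection{Convergence time bound}

An untuned algorithm must remain able to abandon its current operating point. While the time average travels to a new one, its error can be large. Algorithm C makes it unlikely that such a move is under way at any given time.

\begin{theorem}\label{thm:C}
For all $T\geq8$, Algorithm C satisfies $\E[\Err(\ox_T)]\leq C/\ln T$. Its convergence time is therefore $\exp(\mathcal{O}(1/\varepsilon))$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:C}]
Condition on $U$. Let $m$ be the largest $m_k\leq T$, and let $z$ be the target computed at slot $m$. Lemmas \ref{lem:emp} and \ref{lem:plan} give
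\[
\E[\Err(z)|U]\leq2m^{-1/4}+HD\Pr(h_m>m^{-1/4}|U)\leq Cm^{-1/4}.
\]
We have $T(\ox_T-z)=m(\ox_m-z)+\bZ(T)$. By Lemma \ref{lem:track} and \eqref{eq:lip},
\[
\E[\Err(\ox_T)|U]\leq C\big(m^{-1/4}+m/T+T^{-1/2}\big).
\]
Let $W$ be the fractional part of $\log_2\ln T-U$. It is uniform on $[0,1)$, and $m=\lceil T^{2^{-W}}\rceil$. Since $\frac12\leq2^{-W}\leq1-W/2$, we have $\sqrt T\leq m\leq1+T^{1-W/2}$. The result follows from $\E[T^{-W/2}]\leq2/\ln T$.
\end{proof}

\subsection{A converse bound via rough curves}

We now construct a curve of stationary points along which the time average can move only slowly unless it incurs a large gap. An arbitrarily small tilt destroys all of these stationary points except one end of the curve. Rougher curves give stronger bounds. We need two lemmas, whose proofs are in the appendix. The second is known \cite{Kahane,Talagrand}, and we include a proof for completeness.

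\begin{lemma}\label{lem:moment}
For each $a\in(1,2]$ there is $\eta>0$ such that every probability measure $\mu$ on $[-1,1]$ with mean $y$ satisfies
\[
\iint|s-s'|^a\,d\mu(s)\,d\mu(s')\geq(1+2\eta)\int|s-y|^a\,d\mu(s).
\]
\end{lemma}

\begin{lemma}\label{lem:helix}
For each $a\in(1,2]$ and $\eta>0$, there are an integer $m$ and a map $\psi:[-1,1]\to\R^m$ with $\psi(0)=0$ and
\[
|s-s'|^a\leq\|\psi(s)-\psi(s')\|^2\leq(1+\eta)|s-s'|^a\quad\text{for all }s,s'.
\]
\end{lemma}

\begin{theorem}\label{thm:lowC}
For each $a\in(1,2]$, there is a problem of the form \eqref{eq:family} with a quadratic objective such that, for every algorithm, the worst-case error $r(T):=\sup_{p\in[0,1]}\E_p[\Err(\ox_T)]$ satisfies
\[
\sum_{k=1}^\infty r(2^k)^{1/a}=\infty.
\]
In particular, $\limsup_{T\to\infty}r(T)\ln^bT=\infty$ for every $b>a$. For $a=2$ one can take $d=3$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:lowC}]
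Take $\eta$ from Lemma \ref{lem:moment} and $\psi$ from Lemma \ref{lem:helix}. Write $\zeta=(u,v,y)\in\R\times\R^m\times\R$, and define
\[
\varphi(s)=(\|\psi(s)\|^2,\psi(s),s),\qquad\mathcal{D}=\operatorname{conv}\varphi([-1,1]),\qquad g(\zeta)=u-\|v\|^2.
\]
For $a=2$, we take $\psi(s)=s$ and merge the equal coordinates $v$ and $y$. This gives $d=3$ and does not affect the calculations below.

Every $\zeta\in\mathcal{D}$ equals $\int\varphi\,d\mu$ for some probability measure $\mu$. For any such $\mu$ and any $s_0\in[-1,1]$,
\begin{align*}
\dotp{\nabla g(\zeta)}{\zeta-\varphi(s_0)}
&=u-2\|v\|^2+2\dotp v{\psi(s_0)}-\|\psi(s_0)\|^2\\
&=\iint\|\psi(s)-\psi(s')\|^2\,d\mu(s)\,d\mu(s')-\int\|\psi(s)-\psi(s_0)\|^2\,d\mu(s).
\end{align*}
The two lemmas then give
\begin{equation}\label{eq:rough}
G_\theta(\zeta)\geq(1+2\eta)\int|s-y|^a\,d\mu(s)-(1+\eta)\int|s-s_0|^a\,d\mu(s)+\theta(s_0-y).
\end{equation}
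In particular, the choice $s_0=y$ gives
\begin{equation}\label{eq:spread}
G_\theta(\zeta)\geq\eta\int|s-y|^a\,d\mu(s).
\end{equation}
We draw two consequences.

First, suppose $\theta\neq0$ and $G_\theta(\zeta)=0$. By \eqref{eq:spread}, $\mu$ is the point mass at $y$. Then \eqref{eq:rough} reads $\theta(s_0-y)\leq(1+\eta)|s_0-y|^a$ for all $s_0\in[-1,1]$. As $a>1$, this forces $y=\operatorname{sign}\theta$.

Second, let $\overline\zeta_T$ and $\overline y_T$ be the corresponding components of $\ox_T$. The vector $\overline\zeta_{2T}$ is the midpoint of $\overline\zeta_T$ and another point of $\mathcal{D}$. Represent it by the equal mixture of measures that represent these two points. The means of both measures are at distance $|\overline y_{2T}-\overline y_T|$ from $\overline y_{2T}$. By \eqref{eq:spread} and Jensen's inequality,
\begin{equation}\label{eq:speed}
\eta\,|\overline y_{2T}-\overline y_T|^a\leq G_\theta(\overline\zeta_{2T})
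\end{equation}
on every sample path.

Now fix an algorithm, and suppose $\sum_kr(2^k)^{1/a}<\infty$. For $|\theta|\leq1/2$, let $P_k(\theta)$ be the expectation of $\overline y_{2^k}$ when $p=\frac12+\theta$. This is a polynomial in $\theta$, since $\overline y_{2^k}$ depends only on finitely many Bernoulli states and on private randomness. By \eqref{eq:speed}, Lemma \ref{lem:tilt} and Jensen's inequality,
\[
\sup_\theta|P_k(\theta)-P_{k-1}(\theta)|\leq\Big(\frac{(1+H)\,r(2^k)}\eta\Big)^{1/a}.
\]
So $P_k$ converges uniformly, and its limit is continuous.

On the other hand, $r(2^k)\to0$, so $G_\theta(\overline\zeta_{2^k})\to0$ in probability for each $\theta$. For $\theta\neq0$, the continuous function $G_\theta$ on the compact set $\mathcal{D}$ vanishes only where $y=\operatorname{sign}\theta$. Hence $\overline y_{2^k}\to\operatorname{sign}\theta$ in probability, and $P_k(\theta)\to\operatorname{sign}\theta$. This contradicts the continuity of the limit at $\theta=0$.
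\end{proof}

Thus, for each $\beta<1$ there is a fixed system, with only $p$ unknown, on which no untuned algorithm has convergence time $\exp(\mathcal{O}(\varepsilon^{-\beta}))$. On the same system, the tuned Algorithm B needs $\mathcal{O}(\varepsilon^{-3}/\ln^2(1/\varepsilon))$ slots.

\begin{thebibliography}{99}

\bibitem{AD} S. Agrawal and N. R. Devanur (2015). Fast algorithms for online stochastic convex programming. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming} 199, 165--214.

\bibitem{Assouad} P. Assouad (1983). Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 429--448.

\bibitem{Blackwell} D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.

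\bibitem{BK} G. Buzaglo and G. Kornowski (2026). Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.

\bibitem{CLS} N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2006). Regret minimization under partial monitoring. \emph{Mathematics of Operations Research} 31, 562--580.

\bibitem{Kahane} J.-P. Kahane (1981). H\'elices et quasi-h\'elices. In \emph{Mathematical Analysis and Applications, Part B}, 417--433. Academic Press.

\bibitem{LJ} S. Lacoste-Julien (2016). Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

\bibitem{Nbook} M. J. Neely (2010). \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool.

\bibitem{Nnonconvex} M. J. Neely (2010). Stochastic network optimization with non-convex utilities and costs. In \emph{Information Theory and Applications Workshop}.

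\bibitem{Nrun} M. J. Neely (2019). Convergence and adaptation for utility optimal opportunistic scheduling. \emph{IEEE/ACM Transactions on Networking} 27, 904--917.

\bibitem{Nconverse} M. J. Neely (2020). A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031.

\bibitem{Reddi} S. J. Reddi, S. Sra, B. P\'oczos and A. Smola (2016). Stochastic Frank-Wolfe methods for nonconvex optimization. In \emph{Proc. Allerton Conference}, 1244--1251.

\bibitem{Stolyar} A. L. Stolyar (2005). Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm. \emph{Queueing Systems} 50, 401--457.

\bibitem{SL} S. Sun and Y. Lin (2026). Online stochastic allocation with increasing returns. arXiv:2609.34121.

\bibitem{Talagrand} M. Talagrand (1992). Approximating a helix in finitely many dimensions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28, 355--363.

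\bibitem{Tsybakov} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{VG} P. Vernimmen and F. Glineur (2026). Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710.

\bibitem{Vershynin} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{WN} X. Wei and M. J. Neely (2018). Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives. arXiv:1806.00709.

\bibitem{Yurtsever} A. Yurtsever, O. Fercoq, F. Locatello and V. Cevher (2018). A conditional gradient framework for composite convex minimization with applications to semidefinite programming. In \emph{Proc. International Conference on Machine Learning}.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
Let $\sigma_t(\omega)=\max_{x\in\mathcal{X}_{S[t]}}\dotp\omega x$ and $W(\omega)=\frac1n\sum_{t<n}(\sigma_t(\omega)-\E[\sigma_t(\omega)])$. By \eqref{eq:support}, $W$ is the difference of the support functions of $\widehat\Gamma_n$ and $\Gamma$. Hence $h_n=\sup_{\|\omega\|\leq1}|W(\omega)|$.

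Since $0\in\mathcal{B}$, each $\sigma_t$ is $D$-Lipschitz. By Hoeffding's inequality, $W(\omega)-W(\omega')$ is sub-Gaussian with scale $D\|\omega-\omega'\|/\sqrt n$. Also, $W(0)=0$. For $r\leq1$, the unit ball has an $r$-net of size at most $(3/r)^d$. Dudley's inequality \cite[Chapter 8]{Vershynin} therefore gives
\[
\E[h_n]\leq\frac{C}{\sqrt n}\int_0^1\sqrt{d\ln(3/r)}\,dr\leq\frac C{\sqrt n}.
\]
Changing one state changes $h_n$ by at most $D/n$. By McDiarmid's inequality, $\Pr(h_n>\E[h_n]+s)\leq\exp(-2ns^2/D^2)$. Integrating this tail gives the moment bound. Finally, $\sum_n\E[h_n^4]<\infty$ implies that $h_n\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Define
\[
B(x,x')=|x-x'|^a-|x|^a+a|x|^{a-1}\operatorname{sign}(x)\,x'.
\]
This function is continuous and homogeneous of degree $a$. By strict convexity of $|\cdot|^a$, it is nonnegative, and positive when $x'\neq0$. Let $4\eta>0$ be its minimum over the compact set $\{|x|\leq|x'|=1\}$. Then $B(x,x')\geq4\eta|x'|^a\mathbf{1}\{|x'|\geq|x|\}$ everywhere.

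Let $X,X'$ be independent samples from $\mu$, each shifted by $-y$ so as to have mean zero. By independence and symmetry,
\[
\E|X-X'|^a-\E|X|^a=\E[B(X,X')]\geq2\eta\,\E\big[\max\{|X|,|X'|\}^a\big]\geq2\eta\,\E|X|^a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:helix}]
For $a=2$, take $\psi(s)=s$. For $a<2$, we use Assouad's device of placing widely separated scales in the same coordinate \cite{Assouad}. The function $\phi(v)=e^{-av/2}|\exp(ie^v)-1|$ is continuous and satisfies $\phi(v)\leq2e^{-(1-a/2)|v|}$. For $\lambda>0$ and $j\in\mathbb{Z}$, let
\[
e_j(s)=e^{-aj\lambda/2}\big(\exp(ie^{j\lambda}s)-1\big)\in\mathbb{C}.
\]
If $h=|s-s'|>0$, then $\Delta_j:=|e_j(s)-e_j(s')|=h^{a/2}\phi(j\lambda+\ln h)$. As $\lambda\to0$, the Riemann sums $\lambda\sum_j\phi(j\lambda+v)^2$ converge to $I:=\int\phi^2>0$, uniformly in $v$. We can thus fix $\lambda$ so that $\lambda\sum_j\Delta_j^2/(Ih^a)$ is as close to $1$ as we wish, for all $h$.

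For an integer $N$, define $\psi:[-1,1]\to\mathbb{C}^N=\R^{2N}$ by $\psi_l=\sum_{j\equiv l\bmod N}e_j$. These series converge absolutely, and $\psi(0)=0$. Let $J$ be a set of $N$ consecutive integers nearest to $-(\ln h)/\lambda$. Each residue class meets $J$ exactly once. Hence both $\|\psi(s)-\psi(s')\|$ and $(\sum_j\Delta_j^2)^{1/2}$ differ from $(\sum_{j\in J}\Delta_j^2)^{1/2}$ by at most
\[
\sum_{j\notin J}\Delta_j\leq K e^{-(1-a/2)\lambda N/2}\,h^{a/2},
\]
where $K$ depends only on $a$ and $\lambda$. Taking $N$ large and multiplying $\psi$ by a suitable constant proves the lemma.
\end{proof}

\end{document}
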